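# How Often Must Each Arm Be Pulled in Finite-Armed Structured Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose mean rewards are known functions of a hidden parameter. Gupta, Joshi and Yağan showed that only the $C-1$ sub-optimal *competitive* arms need $O(\log T)$ pulls. For every parameter set, we replace $C-1$ by the size of a smallest robust *certificate* of optimality, which can be $1$ when every arm is competitive. The other competitive arms are pulled at most $h(T)+O(1)$ times in expectation, for any prescribed non-decreasing $h(T)=\omega(\log\log T)$. Non-competitive arms are still pulled $O(1)$ times. The condition on $h$ cannot be weakened in general. For countable and semialgebraic models, both the number of logarithmically pulled arms and, up to any $\varepsilon>0$, the regret coefficient are optimal at every instance. We also give a necessary and sufficient condition, valid for every parameter set, for prescribed per-arm growth rates to be achievable.

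## 1 Introduction

In the multi-armed bandit problem [3], a player repeatedly chooses one of $K$ arms and collects a random reward. Without prior knowledge, every sub-optimal arm must be tried at a logarithmic rate. In a *structured* bandit, the means depend on a common parameter, so one arm can be tested in place of another. This is useful in pricing or dose selection, where one wants to limit both the regret and the number of inferior options that stay in use.

Gupta, Joshi and Yağan [1] call this effect dimension reduction. Their main theorem bounds the regret of their UCB-C algorithm by $(C-1)\cdot O(\log T)+O(1)$. Here $C$ counts the arms that could still be optimal once the mean of the best arm is approximately known. We ask how far the dimension can be reduced and, more generally, which numbers of pulls are achievable.

**Main Contributions.**

1) We propose an algorithm, CAP, for the full model of [1]. It pulls only $\tau^+\le C-1$ sub-optimal arms at a logarithmic rate, where $\tau^+$ is the size of a smallest robust certificate. Non-competitive arms are pulled $O(1)$ times (Theorems 1–3).

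2) For countable and semialgebraic models, we determine the trade-off between the number of logarithmically pulled arms and the coefficient of $\log T$ (Theorem 3 and Proposition 1).

3) We identify the cost of this reduction. Any rate $\omega(\log\log T)$ suffices for the remaining competitive arms, and in some models each of them needs such a rate (Proposition 2).

4) We characterize the achievable assignments of growth rates to pairs of an instance and an arm (Theorem 4). The parameter set is arbitrary, and the rates may come from any countable family.

## 2 Problem Formulation

### 2.1 System Model

Let $\mathcal K=\{1,\dots,K\}$. Arm $k$ yields i.i.d. rewards with mean $\mu_k(\theta)$, independently of the other arms. The functions $\mu_k$ and the set $\Theta$ are known, and $\theta\in\Theta$ is not. As in [1], rewards are sub-Gaussian with a known variance proxy, which we scale to $1$. "Gaussian rewards" means normal rewards of variance $1$.

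We identify a parameter with its mean vector, called an *instance*. The set of instances
$$M=\{(\mu_1(\theta),\dots,\mu_K(\theta)):\theta\in\Theta\}$$
is an arbitrary subset of $\mathbb R^K$. We write $O(\mu)$ for the set of optimal arms, so ties are allowed, and $\Delta_k=\max_j\mu_j-\mu_k$ for the gaps. After $t$ rounds, arm $k$ has been pulled $n_k(t)$ times and has empirical mean $\hat\mu_k(t)$. The regret is
$$\mathrm{Reg}(T)=\sum_k\Delta_k\,n_k(T).$$

Algorithms may be randomized and do not know $T$. Constants in $O(\cdot)$ may depend on the instance. An algorithm is *uniformly good* if $\mathbb E_\mu[\mathrm{Reg}(T)]=o(T^p)$ for all $p>0$ and $\mu\in M$. For $S\subseteq\mathcal K$, put $\|x\|_S=\max_{k\in S}|x_k|$.

### 2.2 Connections with Previous Work

**Competitive arms [1, 2].** These papers are our starting point. We keep their three-step design: build a confidence set, set some arms aside, and choose among the rest. The rule for setting arms aside is different.

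**Confidence-based algorithms [5, 6].** Lattimore and Munos obtain bounded regret when the optimal arm is informative enough. Tirinzoni, Lazaric and Restelli show that samples of one sub-optimal arm can reduce the coefficient of $\log T$ for another.

**Asymptotically optimal algorithms [4, 7, 8].** Our certificates are the strictly feasible points of the Graves–Lai program [4]. Their robust version is close to the limiting program of Dong and Ma [8]. Attaining the unrestricted Graves–Lai coefficient under regularity conditions is known, and we do not claim it as new. OSSB [7] and the algorithm of [8] force samples of every arm, so they do not keep non-competitive arms at $O(1)$. Exploring only a subset that certifies optimality also appears in combinatorial bandits [10].

**Effective number of arms [9].** The closest work is that of Jun and Zhang. For finite $M$, their CROP algorithm is optimal up to a constant factor, adapts to bounded regret, and depends on an effective number of arms. They also show that a $\log\log T$ term can be unavoidable. We allow arbitrary $M$, control each arm separately, and lose no constant factor in the leading term. Proposition 2 builds on the phenomenon they found and shows that $O(\log\log T)$ no longer suffices for infinite models.

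**Testing with finitely many errors [11, 12].** From Cover and from Dembo and Peres we borrow the idea of exhausting a hypothesis by closed sets that enter the test slowly.

### 2.3 Intuitions for developing an algorithm

Let $K\ge4$, let $e_k$ be the unit vectors, and let $M$ consist of
$$\mu^0=2e_1,\qquad \nu^2=\mu^0+3e_2,\qquad \nu^3=\mu^0+3e_3,\qquad \bar\nu=(2,4,5,\dots,K+2),$$
$$\lambda^{j,x}=\mu^0+xe_j\qquad(4\le j\le K,\ \ x=1,\tfrac12,\tfrac13,\dots).\tag{1}$$

Arm 1 is optimal at $\mu^0$ and at every $\lambda^{j,x}$. Its mean reveals nothing, so all $K$ arms are competitive at these instances. The only instances with a different optimal arm are $\nu^2$, $\nu^3$ and $\bar\nu$. At $\lambda^{j,x}$, arm $j$ alone rules out all three. At $\mu^0$, arms 2 and 3 are necessary and sufficient.

The player must also learn *which* arms to use for this purpose. A wrong choice wastes about $\log T$ pulls, so an error probability near $1/\log T$ is affordable. This suggests about $\log\log T$ samples of each remaining competitive arm.

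## 3 Proposed Algorithm: CAP

### 3.1 Competitive Arms and Certificates

**Definition 1** (Competitive arm [1]). *Suppose $O(\mu)=\{a\}$. Arm $k$ is non-competitive if, for some $\epsilon>0$, every $\lambda\in M$ with $|\lambda_a-\mu_a|<\epsilon$ has $\lambda_k<\lambda_a$. The other arms form the set $\mathcal C(\mu)$, of size $C$. If $\mu$ has several optimal arms, we set $\mathcal C(\mu)=\mathcal K$.*

Define
$$\mathrm{Alt}(\mu)=\{\lambda\in M:O(\lambda)\cap O(\mu)=\emptyset\},\qquad D_\eta(\mu,\lambda)=\tfrac12\sum_k\eta_k(\lambda_k-\mu_k)^2 .$$

**Definition 2** (Certificate). *Let $\eta\in[0,\infty)^K$ vanish on $O(\mu)$, and consider the condition*
$$\inf\{D_\eta(\mu,\lambda):\lambda\in\mathrm{Alt}(\mu),\ \|\lambda-\mu\|_{O(\mu)}\le\epsilon\}>1,$$
*where $\inf\emptyset=\infty$. The vector $\eta$ is a certificate for $\mu$ if this holds with $\epsilon=0$. It is a robust certificate if this holds with some $\epsilon>0$. Its size is its number of non-zero entries, and its cost is $\sum_k\eta_k\Delta_k$.*

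Fix a *pool* of arms for exploration: either $H(\mu)=\mathcal C(\mu)$ for all $\mu$, or $H(\mu)=\mathcal K$ for all $\mu$. Among certificates supported in $H(\mu)$, let $\tau(\mu)$ be the least size, and let $L_d(\mu)$ be the infimum of the costs of those of size at most $d$. Define $\tau^+(\mu)$ and $L_d^+(\mu)$ in the same way from robust certificates. The two versions coincide for finite $M$. Lemma 4 shows that, for every $M$,
$$\tau^+(\mu)\le C-1,\qquad L_K^+(\mu)\le\sum_{k\in\mathcal C(\mu)\setminus O(\mu)}\frac{2}{\Delta_k}.\tag{2}$$

The algorithm needs certificates that are chosen consistently across instances.

**Definition 3** (Plan). *A plan consists of a set $M'$ with $M\subseteq M'\subseteq\mathbb R^K$ and, for each $\mu\in M'$, a set $H(\mu)\supseteq O(\mu)$ and a vector $\eta(\mu)\ge0$ supported in $H(\mu)\setminus O(\mu)$. Call $(O(\mu),H(\mu),\eta(\mu))$ the type of $\mu$. We require the following, for all $\mu,\lambda\in M'$.*

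- *(P1) If $O(\lambda)\cap O(\mu)=\emptyset$ and $\|\lambda-\mu\|_{O(\mu)}=0$, then $D_{\eta(\mu)}(\mu,\lambda)>1$.*
- *(P2) If $\|\lambda-\mu\|_{H(\mu)}=0$, then $\lambda$ and $\mu$ have the same type.*
- *(P3) $M'$ is a union of compact sets $Q_1,Q_2,\dots$, on each of which the type is constant.*

### 3.2 Components of the Algorithm

Fix a plan and a non-decreasing function $h\ge1$ with $h(t)/\log\log t\to\infty$. Each $\lambda\in M'$ places the following *cap* on arm $k$:
$$B_k(\lambda,t)=\begin{cases}\infty,&k\in O(\lambda),\\ \eta_k(\lambda)\log t+h(t),&k\in H(\lambda)\setminus O(\lambda),\\ 0,&k\notin H(\lambda).\end{cases}$$
Each $\lambda$ also has a positive integer *delay* $R(\lambda)$. It depends only on the plan and on $h$, and is specified in Appendix B.

**Constructing confidence sets.** Put
$$\Phi_t(\lambda)=\sum_j\frac{n_j(t)}2\Big(|\lambda_j-\hat\mu_j(t)|-n_j(t)^{-1/4}\Big)_+^2,\qquad \beta(n)=\log n+\sqrt{\log n}.$$
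Each arm has its own confidence set,
$$\hat M_{k,t}=\{\lambda\in M':\ \Phi_t(\lambda)<\beta(n_k(t)),\ \ R(\lambda)\le n_k(t)\}.$$
Its confidence level is set by the number of pulls of that arm, rather than by $t$.

**Suspending arms.** Arm $k$ is *suspended* in round $t+1$ if $n_k(t)\ge B_k(\lambda,t)$ for some $\lambda\in\hat M_{k,t}$. We call such a $\lambda$ a *witness* for $k$.

**Choosing among the remaining arms.** Any rule may be used here, including UCB and Thompson sampling. Lemma 3 shows that some arm is always available.

> **Algorithm 1** CAP
>
> **Input:** a plan and the function $h$.
> **Initialize:** pull each arm once.
> **In each later round $t+1$:**
> 1. Form $\hat M_{k,t}$ for every arm $k$.
> 2. Find the suspended arms.
> 3. Pull an arm that is not suspended.

## 4 Regret Analysis and Bounds

Below, $\kappa_K$ is a finite constant that depends only on $K$. All proofs are in the supplementary material.

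**Theorem 1** (Expected pulls of arms in the pool). *For every $\mu\in M$ and $k\in H(\mu)\setminus O(\mu)$, CAP satisfies*
$$\mathbb E_\mu[n_k(T)]\le\eta_k(\mu)\log T+h(T)+R(\mu)+\kappa_K .$$

**Theorem 2** (Expected pulls of the other arms). *For every $\mu\in M$ and $k\notin H(\mu)$, CAP satisfies*
$$\mathbb E_\mu[n_k(T)]\le R(\mu)+\kappa_K .$$

Every model has a plan whose certificates are sparse and nearly cheapest. This gives our improvement of [1, Theorem 3].

**Theorem 3** (Regret upper bound). *Let $M$ be arbitrary. Fix either pool $H$, an integer $s\ge0$ and $\varepsilon>0$. There is a plan with this pool such that, for every $\mu\in M$, the vector $\eta(\mu)$ has size at most $d=\max\{s,\tau^+(\mu)\}$, and CAP satisfies*
$$\mathbb E_\mu[\mathrm{Reg}(T)]\le\big(L_d^+(\mu)+\varepsilon\big)\log T+h(T)\sum_{k\in H(\mu)}\Delta_k+O(1).$$
*If $M$ is countable or semialgebraic, the same holds with $\tau$ and $L_d$ in place of $\tau^+$ and $L_d^+$.*

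**Dimension Reduction.** Take $H=\mathcal C$, $s=0$ and $h(T)=o(\log T)$. In the notation of [1], the bound becomes
$$\tau^+\cdot O(\log T)+(C-1-\tau^+)\cdot O(h(T))+O(1).$$
At the instances $\lambda^{j,x}$ of (1), we have $\tau^+=1$ and $C=K$.

Taking $s=K$ instead minimizes the coefficient of $\log T$. By (2), it is then at most $\varepsilon+\sum_k2/\Delta_k$, summed over the sub-optimal competitive arms. The coefficient in [1] is $\sum_k8\alpha/\Delta_k$ with $\alpha>3$. For every $s$, the non-competitive arms are pulled $O(1)$ times.

We turn to lower bounds. The first is a direct consequence of the argument of [3, 4].

**Proposition 1** (Lower bound on the leading term). *Consider Gaussian rewards and a uniformly good algorithm with expected regret $O(\log T)$ at $\mu$. Let $S$ be the set of sub-optimal arms for which $\mathbb E_\mu[n_k(T)]$ is not $o(\log T)$. Then some certificate is supported in $S$. If $S\subseteq H(\mu)$, then*
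$$|S|\ge\tau(\mu)\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{\mathbb E_\mu[\mathrm{Reg}(T)]}{\log T}\ge L_{|S|}(\mu).$$

**Proposition 2** (Lower bound on the second term). *Consider model (1) with Gaussian rewards. Suppose that at every $\mu\in M$ an algorithm has expected regret $O(\log T)$, and pulls all but at most $\tau(\mu)$ sub-optimal arms $O(\sqrt{\log T})$ times in expectation. Then*
$$\frac{\mathbb E_{\mu^0}[n_j(T)]}{\log\log T}\to\infty$$
*for each of the $C-1-\tau(\mu^0)=K-3$ arms $j\ge4$.*

**Remark 1** (Optimality). For countable or semialgebraic $M$, Theorem 3 matches Proposition 1 at all instances simultaneously, up to $\varepsilon$. With $H=\mathcal K$, the comparison is with all algorithms of logarithmic regret. With $H=\mathcal C$, it includes all such algorithms that keep the non-competitive arms bounded. For other $M$, the robust and plain quantities may differ. Proposition 2 shows that the growth condition on $h$ is needed, on every arm to which it is applied.

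## 5 A Variant of CAP for General Rates

### 5.1 Achievable Budgets

A *rate* is a non-decreasing function from $\{0,1,2,\dots\}$ to $[1,\infty)$. A *budget* $b$ assigns a rate $b_k(\mu,\cdot)$ to every arm $k$ and instance $\mu$, using countably many different rates in all. An algorithm *meets* $b$ if
$$\mathbb E_\mu[n_k(T)]=O(b_k(\mu,T))\qquad\text{for all }k\in\mathcal K,\ \mu\in M.$$
The main theorem of [1] says that one particular budget can be met. Its rates have orders $T$, $\log T$ and $1$.

A *schedule* is a fixed infinite sequence of arms. We write $q_k(t)$ for the number of occurrences of $k$ among its first $t$ terms.

**Theorem 4** (Achievable budgets). *For every $M\subseteq\mathbb R^K$ and every budget $b$, the following are equivalent.*

*(a) Some algorithm meets $b$ for all sub-Gaussian rewards.*

*(b) Some algorithm meets $b$ for Gaussian rewards.*

*(c) There are a function $\rho:M\to[1,\infty)$ and schedules $q^\mu$, $\mu\in M$, such that for all $\mu,\lambda\in M$, all $k$ and all $t$,*
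$$q_k^\mu(t)\le\rho(\mu)\rho(\lambda)\,b_k(\lambda,t)\exp\Big(\sum_jq_j^\mu(t)(\lambda_j-\mu_j)^2\Big).\tag{3}$$

*If $M$ is countable, the factor $\rho(\mu)\rho(\lambda)$ may be replaced by any finite constant depending on the pair $(\mu,\lambda)$.*

Condition (3) involves no randomness and no learning. The schedule for $\mu$ may exceed the budget of $\lambda$, but only by a factor exponential in the evidence it has gathered against $\lambda$. The equivalence loses no factor that grows with $T$, so it distinguishes arbitrarily slow rates.

**Corollary 1** (A trade-off between two arms). *Let $M=\{\mu,\lambda,\nu\}$, where $\mu=(2,0,0)$, $\lambda=(2,0,1)$ and $\nu=(2,3,0)$. Let $\ell(t)=\log(t+3)$, and let $f,g\le\ell$ be rates. Assign $f$ to arm 2 at $\lambda$ and $g$ to arm 3 at $\mu$. Assign $\ell$ to the other sub-optimal arms and $t+1$ to optimal arms. This budget can be met if and only if*
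$$\log\big(\ell(T)/f(T)\big)=O(g(T)).$$

For example, saving a factor $\log\log T$ on arm 2 at $\lambda$ costs exactly order $\log\log\log T$ pulls of arm 3 at $\mu$.

### 5.2 The CAP-gen Algorithm

The algorithm behind Theorem 4 differs from CAP only in its suspension rule. It uses a function $r:M\to[1,\infty)$ constructed in Appendix C. Arm $k$ is suspended in round $t+1$ if there are $\lambda\in M$ and $a\ge r(\lambda)$ with
$$\Phi_t(\lambda)<a^2/2\qquad\text{and}\qquad n_k(t)\ge e^{a^2/4}\,b_k(\lambda,t).\tag{4}$$

The difficulty is that confidence intervals valid at all times must be wider than order $n^{-1/2}$. Substituting their width directly into (3) would lose an unbounded factor. Lemma 7 removes the extra width by a compactness argument.

## 6 Concluding Remarks

The number of arms that need logarithmic exploration is governed by certificate size, which can be far below the number of competitive arms. The achievable per-arm rates are exactly those that satisfy (3).

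The functions $R$ and $r$ come from compactness arguments and can be large. We make no claim about short horizons or computational efficiency. Explicit delays and efficient suspension tests for particular model classes are natural next steps.

# SUPPLEMENTARY MATERIAL

We realize the rewards as $K$ independent i.i.d. streams, with the $n$th pull of an arm revealing the $n$th term of its stream. An algorithm may also use an independent random seed. For fixed counts, both suspension rules define open sets of empirical means, so they are measurable for every $M$.

## A Lower bounds

Rewards are Gaussian in this appendix.

**Proof of Proposition 1.** The Bretagnolle–Huber inequality and the divergence decomposition [13, Theorem 14.2 and Lemma 15.1] state that every event $E$ determined by the first $T$ rounds satisfies
$$\Pr_\mu(E)+\Pr_\lambda(E^c)\ge\tfrac12\exp\Big(-\tfrac12\sum_k\mathbb E_\mu[n_k(T)](\lambda_k-\mu_k)^2\Big).$$
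Take $\lambda\in\mathrm{Alt}(\mu)$ that agrees with $\mu$ on $O(\mu)$. Let $E$ be the event that the arms of $O(\mu)$ receive fewer than $T/2$ pulls in total. By Markov's inequality, the left side is $o(T^{p-1})$ for every $p>0$.

Put $\eta_k^T=\mathbb E_\mu[n_k(T)]/\log T$ for $k\notin O(\mu)$, and $\eta_k^T=0$ otherwise. We have shown that $\liminf_T D_{\eta^T}(\mu,\lambda)\ge1$. The vectors $\eta^T$ are bounded. Let $\eta$ be a limit point along a subsequence that attains the lower limit in the statement.

Then $\eta$ is supported in $S$, its cost equals that lower limit, and $(1+\epsilon)\eta$ is a certificate for every $\epsilon>0$. All three claims follow. □

The next lemma extracts a schedule from an algorithm. Changing measure on initial segments of the reward streams is a known device; see for example [14].

**Lemma 1.** *For every algorithm and every $\mu\in M$, there is a schedule $q$ such that for all $\lambda\in M$, $k$ and $t$,*
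$$q_k(t)\le K^2\,\mathbb E_\lambda[n_k(t)]\exp\Big(\sum_jq_j(t)(\lambda_j-\mu_j)^2\Big).\tag{5}$$

*Proof.* Start from $q(0)=0$, and suppose that $q(t)$ satisfies (5). Run the algorithm until the count of some arm $k$ first exceeds $q_k(t)$. This happens by round $t+1$. Let $E_k$ be the event that this arm is $k$. These events form a partition, so we can choose $k$ with $\Pr_\mu(E_k)\ge1/K$. Append this arm to the schedule.

The event $E_k$ depends only on the seed and the first $q_j(t)$ rewards of each arm $j$. Let $Z$ be the likelihood ratio of $\mu$ to $\lambda$ on these variables. By Cauchy–Schwarz,
$$K^{-2}\le\Pr_\mu(E_k)^2\le\Pr_\lambda(E_k)\,\mathbb E_\lambda[Z^2]=\Pr_\lambda(E_k)\exp\Big(\sum_jq_j(t)(\lambda_j-\mu_j)^2\Big).$$
Also, $(q_k(t)+1)\Pr_\lambda(E_k)\le\mathbb E_\lambda[n_k(t+1)]$. Together these give (5) for arm $k$ at time $t+1$. For the other arms, the left side of (5) is unchanged and the right side does not decrease. □

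**Proof of Proposition 2.** At $\lambda^{j,x}$, the only set of at most one arm that supports a certificate is $\{j\}$. By Proposition 1, the one arm exempt from the $O(\sqrt{\log T})$ bound must be $j$. Hence $\mathbb E_{\lambda^{j,x}}[n_2(t)]=O(\sqrt{\log t})$.

Let $q$ be the schedule of Lemma 1 for $\mu^0$. We apply (5) three times.

- With $\lambda=\mu^0$, we get $q_k(t)\le K^2\mathbb E_{\mu^0}[n_k(t)]$ for all $k$. In particular, $q_1(t)=t-O(\log t)$.
- With $\lambda=\nu^2$ and $k=1$, we get $q_1(t)\le O(\log t)\,e^{9q_2(t)}$. So $q_2(t)\ge(\log t)/10$ for large $t$.
- With $\lambda=\lambda^{j,x}$ and $k=2$, we get $q_2(t)\le O(\sqrt{\log t})\,e^{x^2q_j(t)}$.

It follows that
$$\liminf_{t\to\infty}\frac{\mathbb E_{\mu^0}[n_j(t)]}{\log\log t}\ge\frac1{2K^2x^2}.$$
Now let $x\to0$. □

## B Proofs for the CAP Algorithm

**Lemma 2.** *Let $\mu$ be the true instance and $\xi=\sup_{t\ge K}\Phi_t(\mu)$. Let $N$ be the least positive integer with $\beta(N)>\xi$. Under any algorithm that starts by pulling each arm once, $\mathbb E[e^{\xi/2}]\le8^K$ and $\mathbb E[N]\le\kappa_K$, where $\kappa_K<\infty$ depends only on $K$.*

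*Proof.* Let $\bar X_{j,n}$ be the mean of the first $n$ rewards of arm $j$, and put
$$\xi_j=\sup_{n\ge1}\frac n2\big(|\bar X_{j,n}-\mu_j|-n^{-1/4}\big)_+^2 .$$
The $\xi_j$ are independent, and $\xi\le\sum_j\xi_j$. For $x\ge0$, the sub-Gaussian tail bound gives
$$\Pr(\xi_j>x)\le\sum_{n\ge1}2e^{-(n^{1/4}+\sqrt{2x})^2/2}\le2e^{-x}\sum_{n\ge1}e^{-\sqrt n/2}\le16e^{-x}.$$
So $\xi$ is stochastically dominated by $K\log16$ plus a sum of $K$ independent standard exponentials. This proves the first claim.

It also gives $\Pr(\xi\ge x)=O((1+x)^{K-1}e^{-x})$, with a constant depending only on $K$. Therefore
$$\Pr(N>n)=\Pr(\xi\ge\beta(n))=O\big(n^{-1}(1+\log n)^{K-1}e^{-\sqrt{\log n}}\big),$$
which is summable. □

**Choice of the delays.** For each $m$ there is an $\epsilon_m>0$ such that all $\nu,\lambda\in Q_1\cup\dots\cup Q_m$ satisfy the following.

(i) If $\|\lambda-\nu\|_{H(\nu)}\le\epsilon_m$, then $\lambda$ and $\nu$ have the same type.

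(ii) Every entry of $\eta(\nu)$ is at most $1/\epsilon_m$.

(iii) If $O(\nu)\not\subseteq O(\lambda)$ and $\|\lambda-\nu\|_{O(\nu)}\le\epsilon_m$, then
$$\tfrac12\sum_j\eta_j(\nu)\big(|\lambda_j-\nu_j|-\epsilon_m\big)_+^2\ge1+\epsilon_m .$$

Each property persists when $\epsilon_m$ decreases, so we check them separately. For (i), take two of the compact sets with different types. By (P2), the distance in question is positive on their product, so it has a positive minimum. Property (ii) holds because only finitely many types occur.

Suppose (iii) fails for a sequence of values of $\epsilon_m$ tending to zero. Pass to a convergent subsequence of counterexamples in a fixed pair of compact sets. The limits $\nu,\lambda$ agree on $O(\nu)$, and they satisfy $O(\nu)\not\subseteq O(\lambda)$ and $D_{\eta(\nu)}(\nu,\lambda)\le1$. The arms of $O(\nu)$ have equal means under $\lambda$, so none of them is optimal for $\lambda$. This contradicts (P1).

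Next let
$$w(x,y)=x^{-1/4}+\sqrt{2\beta(y)/x},$$
which decreases in $x$ and increases in $y$. Choose positive integers $R_1\le R_2\le\cdots$ such that for all $t\ge R_m$,
$$2w(n,n)\le\epsilon_m\quad\text{for all }n\ge\min\{t,h(t)\},\tag{6}$$
$$2w\big(h(t),\,h(t)+\epsilon_m^{-1}\log t\big)\le\epsilon_m,\tag{7}$$
$$\beta(t)\le(1+\epsilon_m)\log t.\tag{8}$$
Condition (7) can be met because $h(t)/\log\log t\to\infty$. Let $m(\lambda)$ be the least $m$ with $\lambda\in Q_m$, and set $R(\lambda)=R_{m(\lambda)}$.

**Lemma 3.** *After every history of length $t\ge K$, some arm is not suspended by CAP.*

*Proof.* Suppose every arm $k$ has a witness $\lambda^k$. Write $n_k=n_k(t)$. Let $\nu$ be the witness of a least-pulled arm, and let $(O,H,\eta)$ be its type. Then $\nu\in\hat M_{k,t}$ for every $k$.

When considering arm $k$, we write $m=\max\{m(\nu),m(\lambda^k)\}$. Both $\nu$ and $\lambda^k$ lie in $\hat M_{k,t}$, so
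$$R_m\le n_k\le t\qquad\text{and}\qquad|\lambda^k_j-\nu_j|\le2w(n_j,n_k)\quad\text{for all }j.\tag{9}$$

*Step 1: every arm of $H$ has at least $h(t)$ pulls.* Let $k$ be a least-pulled arm of $H$. By (9) and (6),
$$\|\lambda^k-\nu\|_H\le2w(n_k,n_k)\le\epsilon_m .$$
By (i), the two instances have the same caps. Hence $n_k\ge B_k(\nu,t)\ge h(t)$.

*Step 2: every $k\in H\setminus O$ has $n_k\ge\eta_k\log t$.* Otherwise, by (ii),
$$n_k<B_k(\nu,t)\le h(t)+\epsilon_m^{-1}\log t .$$
Step 1, (9) and (7) then give $\|\lambda^k-\nu\|_H\le\epsilon_m$. By (i), $B_k(\lambda^k,t)=B_k(\nu,t)>n_k$. So $\lambda^k$ is not a witness, a contradiction.

*Step 3: a least-pulled arm $k$ of $O$ has no witness.* The cap $B_k(\lambda^k,t)$ is finite, so $k\notin O(\lambda^k)$. By (9) and (6), $\|\lambda^k-\nu\|_O\le\epsilon_m$. Hence (iii) applies to $\nu$ and $\lambda^k$.

For $j\in H$, we have $\nu\in\hat M_{j,t}$ and $n_j\ge h(t)$. Thus (6) gives
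$$|\nu_j-\hat\mu_j(t)|+n_j^{-1/4}\le2w(n_j,n_j)\le\epsilon_m .$$
Using Step 2, (iii) and (8), we obtain
$$\Phi_t(\lambda^k)\ge\sum_{j\in H\setminus O}\frac{n_j}2\big(|\lambda^k_j-\nu_j|-\epsilon_m\big)_+^2\ge(1+\epsilon_m)\log t\ge\beta(t)\ge\beta(n_k).$$
This contradicts $\lambda^k\in\hat M_{k,t}$. □

**Proof of Theorems 1 and 2.** If $n_k(t)\ge\max\{N,R(\mu),B_k(\mu,t)\}$, then the true instance $\mu$ is a witness for $k$. By Lemma 3, the algorithm can then pull another arm, and it does. Since the caps do not decrease with time,
$$n_k(T)\le B_k(\mu,T)+R(\mu)+N .$$
Take expectations and use Lemma 2. □

It remains to construct the plan. We extend Definitions 1 and 2 to all $\mu$ in the closure $\overline M$, with $\lambda$ still ranging over $M$.

**Lemma 4.** *The bounds (2) hold for every $\mu\in\overline M$.*

*Proof.* Let $\epsilon>0$ be small, and let $\lambda\in\mathrm{Alt}(\mu)$ satisfy $\|\lambda-\mu\|_{O(\mu)}\le\epsilon$. By Definition 1, any $k\in O(\lambda)$ lies in $\mathcal C(\mu)\setminus O(\mu)$. It also satisfies $\lambda_k-\mu_k\ge\Delta_k-\epsilon$.

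So the vector with entries $2(1+\epsilon)/(\Delta_k-\epsilon)^2$ on $\mathcal C(\mu)\setminus O(\mu)$, and zeros elsewhere, is a robust certificate. Let $\epsilon\to0$. □

**Lemma 5.** *In the setting of Theorem 3, there is a plan in which $\eta(\mu)$ has size at most $d$ and cost at most $L^+_d(\mu)+\varepsilon$. For countable or semialgebraic $M$, the same holds with $\tau$ and $L_d$.*

*Proof.* Call a set *constructible* if it is a finite Boolean combination of open subsets of $\mathbb R^K$. Such a set is a finite union of intersections of an open set with a closed set. It is therefore a countable union of compact sets.

*Construction.* Let $Z_{a,k}$ be the closure of $\{\lambda_a:\lambda\in M,\ \lambda_k\ge\lambda_a\}$. If $O(\mu)=\{a\}$, then $\mathcal C(\mu)=\{k:\mu_a\in Z_{a,k}\}$. Define
$$M'=\{\lambda\in\overline M:\ \lambda_a\in Z_{a,k}\text{ whenever }\lambda_k\ge\lambda_a\}.$$
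This set is constructible and contains $M$. Split it into finitely many constructible classes according to the pair $(O(\mu),H(\mu))$.

Fix a class with pair $(O,H)$. For $\eta$ supported in $H\setminus O$ and $c>0$, let $V(\eta,c)$ be the set of members of the class for which $\eta$ is a robust certificate of cost less than $c$. This set is relatively open. Indeed, $\mathrm{Alt}(\mu)$ is constant on the class, the cost is continuous, and $\sqrt{D_\eta}$ satisfies the triangle inequality. So a small change of $\mu$ preserves the condition of Definition 2 once $\epsilon$ is halved. The sets $\{\tau^+\le d\}$ and $\{L_d^+<c\}$ are unions of such sets, so they are relatively open too.

Put $d(\mu)=\max\{s,\tau^+(\mu)\}$. Let $c(\mu)$ be the least integer multiple of $\varepsilon$ that strictly exceeds $L^+_{d(\mu)}(\mu)$. Both are finite by Lemma 4. Fix an enumeration of the non-negative rational vectors. Let $\eta(\mu)$ be the first one that is supported in $H\setminus O$, has size at most $d(\mu)$, and satisfies $\mu\in V(\eta,c(\mu))$. It exists because the positive entries of a certificate can be rounded up slightly.

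*(P3).* The tuple $(O,H,d,c,\eta)$ takes countably many values, each on a constructible set.

*(P1).* Let $\lambda\in M'$ satisfy the hypothesis of (P1), and take points of $M$ converging to $\lambda$. They eventually lie in $\mathrm{Alt}(\mu)$, and their distance to $\mu$ on $O(\mu)$ tends to zero. So $D_{\eta(\mu)}(\mu,\lambda)$ is at least the infimum in Definition 2, which exceeds $1$.

*(P2).* This is trivial if $H(\mu)=\mathcal K$. Otherwise $O(\mu)=\{a\}$ and $H(\mu)=\mathcal C(\mu)$. Let $\lambda\in M'$ agree with $\mu$ on $H(\mu)$. For $k\notin H(\mu)$, we have $\lambda_a=\mu_a\notin Z_{a,k}$, so $\lambda_k<\lambda_a$. Hence $O(\lambda)=\{a\}$ and $H(\lambda)=H(\mu)$. Within a class, membership in $V(\eta,c)$ depends only on the coordinates in $H$. Thus $\eta(\lambda)=\eta(\mu)$.

*Countable or semialgebraic $M$.* Use the same construction with $M'=M$ and plain certificates. Then (P1) is immediate, and (P2) is proved as above. In the countable case, (P3) holds with singletons. In the semialgebraic case, the classes and the sets $V(\eta,c)$, $\{\tau\le d\}$ and $\{L_d<c\}$ are defined by first-order formulas over the real field. By the Tarski–Seidenberg theorem they are semialgebraic, and hence constructible. □

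**Proof of Theorem 3.** Run CAP with the plan of Lemma 5. Multiply the bounds of Theorems 1 and 2 by $\Delta_k$ and sum over the sub-optimal arms. □

## C Proofs for the CAP-gen Algorithm

**Lemma 6.** *For every $x\in\mathbb R^K$ and compact $G\subseteq\mathbb R^K$, there is a finite set $G_x\subseteq G$ with the following property. For each $v\in G$, some $v'\in G_x$ satisfies $|v'_j-x_j|\le2|v_j-x_j|$ for all $j$.*

*Proof.* For $v'\in G$, consider the set of $v$ such that $2|v_j-x_j|>|v'_j-x_j|$ whenever $v'_j\ne x_j$. It is open and contains $v'$. Take a finite subcover of $G$. □

**Lemma 7** (Removing the extra width). *Let $\mathcal F$ be a countable family of compact subsets of $\mathbb R^K$, let $p\ge1$ be an integer, and let $c\ge1$. There are numbers $r(x,F)\ge1$, for $x\in F\in\mathcal F$, with the following property.*

*Suppose $s\in(0,\infty)^K$, $a_1\le\dots\le a_p$, and $x^l\in F_l\in\mathcal F$ satisfy*
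$$r(x^l,F_l)\le a_l,\qquad|x^l_j-x^1_j|\le c\,(a_ls_j+\sqrt{s_j})\qquad\text{for all }l,j.$$
*Then there are $y^l\in F_l$ with*
$$|y^l_j-y^1_j|\le4^pc\,a_ls_j\qquad\text{for all }l,j.$$

*Proof.* We use induction on $p$, for all $\mathcal F$ and $c$ at once. The case $p=1$ is trivial. For $p\ge2$, we merge the first two points.

*Definition of $r$.* For $F,G\in\mathcal F$ and a non-negative rational vector $e$, define the compact set
$$W(F,G,e)=\{y\in F:\text{ some }z\in G\text{ has }|y_j-z_j|\le e_j\text{ for all }j\}.$$
Let $\mathcal F'$ be $\mathcal F$ together with all these sets. It is countable. Let $r'$ be the function given by the induction hypothesis for $(\mathcal F',p-1,4c)$. For each pair of points $u,v$, fix a rational vector $e(u,v)$ with
$$|u_j-v_j|\le e_j(u,v)\le2|u_j-v_j|\qquad\text{for all }j.$$

Enumerate $\mathcal F$. For $x\in F\in\mathcal F$, let $\mathcal N(x,F)$ consist of the quadruples $(x,F,v,G)$ and $(v,G,x,F)$, where $G$ comes no later than $F$ and $v\in G_x$. This set is finite. Choose $r(x,F)\ge r'(x,F)$ so large that every $(u,U,v,V)\in\mathcal N(x,F)$ satisfies
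$$r(x,F)\ge r'\big(u,W(U,V,e(u,v))\big),\qquad r(x,F)\ge\frac{4c}{|u_j-v_j|}\ \text{ whenever }u_j\ne v_j.\tag{10}$$

*Merging.* Take data as in the statement. Of the points $x^1$ and $x^2$, keep one whose set comes no earlier than the other's. Replace the other point using Lemma 6. This gives
$$(u,F_1,v,F_2)\in\mathcal N(x^1,F_1)\cup\mathcal N(x^2,F_2),$$
where $u=x^1$ or $v=x^2$, and
$$|u_j-v_j|\le2|x^1_j-x^2_j|\le2c\,(a_2s_j+\sqrt{s_j}).$$
Both $r(x^1,F_1)$ and $r(x^2,F_2)$ are at most $a_2$. So (10) holds for this quadruple with $a_2$ in place of $r(x,F)$.

If $\sqrt{s_j}>a_2s_j$, then $\sqrt{s_j}<1/a_2$, and so $|u_j-v_j|<4c/a_2$. By (10), this forces $u_j=v_j$. Otherwise $|u_j-v_j|\le4c\,a_2s_j$. In both cases,
$$e_j(u,v)\le8c\,a_2s_j.\tag{11}$$

*Induction step.* Put $W=W(F_1,F_2,e(u,v))$. Then $u\in W$, and $r'(u,W)\le a_2$ by (10). Also $|u_j-x^1_j|\le3|x^1_j-x^2_j|$, so
$$|x^l_j-u_j|\le4c\,(a_ls_j+\sqrt{s_j})\qquad\text{for }l\ge3.$$
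Apply the induction hypothesis to $(u,W),(x^3,F_3),\dots,(x^p,F_p)$, with the numbers $a_2\le\dots\le a_p$. It gives $y^1\in W\subseteq F_1$ and $y^l\in F_l$ for $l\ge3$, which satisfy the required bound. The definition of $W$ and (11) supply $y^2\in F_2$, since $8\le4^p$. □

**Choice of $r$.** Assume condition (c) of Theorem 4. By rounding up, we may take $\rho$ to be integer-valued. Partition $M$ into countably many bounded classes, on each of which $\rho$ and the $K$ rates are constant. This is possible because $b$ uses countably many rates. Let $P(\lambda)$ be the class of $\lambda$.

Apply Lemma 7 to the closures of the classes, with $p=K$ and $c=2$. Put $D=3\cdot4^K$ and $A=8KD^2$. Choose $r(\lambda)$ so that
$$r(\lambda)\ge r\big(\lambda,\overline{P(\lambda)}\big)\qquad\text{and}\qquad e^{r(\lambda)^2/16}\ge\sqrt{2A}\,\rho(\lambda).\tag{12}$$

**Lemma 8.** *After every history of length $t\ge K$, some arm is not suspended by CAP-gen.*

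*Proof.* Suppose each arm $k$ has a pair $(\lambda^k,a_k)$ with $a_k\ge r(\lambda^k)$ that satisfies (4). Relabel the arms so that $a_1\le\dots\le a_K$. Put $n_j=n_j(t)$ and $s_j=n_j^{-1/2}$.

The first inequality in (4) gives $|\lambda^k_j-\hat\mu_j(t)|\le a_ks_j+\sqrt{s_j}$. Hence
$$|\lambda^k_j-\lambda^1_j|\le2(a_ks_j+\sqrt{s_j}).$$
Apply Lemma 7, and move each resulting point slightly so that it lies in its class and not merely in the closure. We obtain $y^k\in P(\lambda^k)$ with
$$|y^k_j-y^1_j|\le Da_kn_j^{-1/2}\qquad\text{for all }k,j.$$

Let $q$ be the schedule of $y^1$. Let $u\ge0$ be the last time at which $q_j(u)\le n_j/A$ for all $j$. Summing over $j$ shows that $u\le t$. Let $k$ be the arm in position $u+1$ of the schedule. Then $n_k<A(q_k(u)+1)$, and
$$\sum_jq_j(u)(y^k_j-y^1_j)^2\le\frac{KD^2a_k^2}{A}=\frac{a_k^2}8 .$$
Apply (3) to $y^1$ and $y^k$ at time $u$. Since $\rho$ and $b$ are constant on classes,
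$$n_k<2A\,\rho(\lambda^1)\rho(\lambda^k)\,b_k(\lambda^k,t)\,e^{a_k^2/8}\le e^{a_k^2/4}\,b_k(\lambda^k,t).$$
The last step uses (12) and $a_k\ge\max\{r(\lambda^1),r(\lambda^k)\}$. This contradicts (4). □

**Proof of Theorem 4.** Clearly (a) implies (b).

Assume (b). Since rates are at least $1$, there is a function $\rho_0\ge1$ with $\mathbb E_\lambda[n_k(t)]\le\rho_0(\lambda)b_k(\lambda,t)$ for all $\lambda$, $k$ and $t$. Lemma 1 gives (c) with $\rho=K^2\rho_0$.

Assume (c), and run CAP-gen, which is well defined by Lemma 8. Let $\mu$ be the true instance, and suppose arm $k$ is pulled in round $t+1>K$. Then (4) fails for $\lambda=\mu$ and every $a>\max\{r(\mu),\sqrt{2\xi}\}$. Its first inequality holds for these $a$, so its second must fail. Therefore
$$n_k(T)\le1+b_k(\mu,T)\max\{e^{r(\mu)^2/4},\,e^{\xi/2}\}.$$
By Lemma 2,
$$\mathbb E_\mu[n_k(T)]\le1+\big(e^{r(\mu)^2/4}+8^K\big)\,b_k(\mu,T),$$
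which proves (a).

Finally, let $M=\{\mu^1,\mu^2,\dots\}$ be countable, and suppose (3) holds with constants $c(\mu,\lambda)\ge1$ in place of $\rho(\mu)\rho(\lambda)$. Then (3) itself holds with $\rho(\mu^i)=\max_{j,l\le i}c(\mu^j,\mu^l)$. □

**Proof of Corollary 1.** Suppose (3) holds, and let $q=q^\mu$. Comparing $\mu$ with itself gives $q_2=O(\ell)$ and $q_3=O(g)$, so $q_1=t-O(\ell)$. Comparing with $\nu$ on arm 1 gives $q_2\ge\ell/10$ for large $t$. Comparing with $\lambda$ on arm 2 gives $q_2=O(fe^{q_3})$. Hence $\log(\ell/f)=O(g)$.

Conversely, suppose $\log(\ell/f)=O(g)$, and put
$$u(t)=\max_{v\le t}\log\big(\ell(v)/f(v)\big).$$
Then $u=O(g)$, because $g$ is non-decreasing. Both $u$ and $\ell$ have increments $O(1/t)$, so the following schedules exist.

- For $\mu$, take $q_2=\ell+O(1)$ and $q_3=u+O(1)$, and give the other rounds to arm 1.
- For $\lambda$, take $q_2=0$ and $q_3=\ell+O(1)$, and give the other rounds to arm 1.
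- For $\nu$, play only arm 2.

Each schedule is within a constant factor of the budget of its own instance. For the ordered pair $(\mu,\lambda)$, only arm 2 needs checking, and $\ell\le fe^u$. For every other ordered pair of distinct instances, the exponential in (3) is at least a constant multiple of $t$. So (3) holds, and Theorem 4 applies. □
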